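\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\indi}[1]{\llbracket#1\rrbracket}
\newcommand{\alg}{\textsc{LHNN}}
\newcommand{\hnn}{\textsc{HNN}}
\newcommand{\ix}{\textsc{Exp3-IX}}

\title{Learning Every Region As If Separately:\\ The Price of Locality in Adversarial Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits in metric spaces against an oblivious adversary. The algorithm of ``A hierarchical nearest neighbour approach to contextual bandits'' adapts its resolution to each part of the space, but it has a single learning rate, so a small difficult region raises the regret everywhere. We ask whether one algorithm can do as well, over $T$ trials, as if every region of an unknown partition were learnt separately with its own optimal tuning. We show that it can, up to a factor of $2^{\bo(\sqrt{\log T})}$. The algorithm works in any metric space and takes polylogarithmic time per trial when the doubling dimension is bounded. We also show that a factor of $2^{\Omega(\sqrt{\log T})}$ is unavoidable, even with two actions on a line, where full information needs only $\bo(\sqrt{\log T})$.
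\end{abstract}

\section{Introduction}

In a contextual bandit problem a learner sees, on each of $T$ trials, a context from a metric space. It picks one of $K$ actions and observes the loss of that action only. We assume only that the contexts and losses are fixed in advance.

For this problem Pasteris, Hicks and Mavroudis \cite{NN} bounded the regret against every policy, and their later algorithm \hnn\ \cite{HNN} adapts its resolution to the local distance from the policy's decision boundary. The motivating example of \cite{HNN} has two balls of very different radii, which \hnn\ learns as well as if they were separate problems. However, those two balls happen to need the same learning rate. In general the leading term in the regret of \hnn\ is $\tilde{\bo}((\rho+\Psi/\rho)\sqrt{KT})$, where $\rho$ is a parameter and $\Psi$ is a packing number of the whole dataset. This is at best $\tilde{\bo}(\sqrt{K\Psi T})$. If the data splits into regions, the $i$-th having $T_i$ trials and packing number $\Psi_i$, then learning them separately gives:
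\[
\tilde{\bo}\Big(\sum_i\sqrt{K\Psi_iT_i}\Big)
\]
which can be polynomially smaller. We give an example in Section \ref{issue}.

In this paper we determine the price of attaining this sum without knowing the regions: it is a factor of $2^{\Theta(\sqrt{\log T})}$. Our algorithm \alg\ (local \hnn) pays this factor for all policies and partitions at once, and has no learning rate to tune. Our lower bound shows that no algorithm can replace the factor by a power of $\log T$.

With full information, bounds that sum over regions follow from sleeping experts \cite{LS}; see \cite{KCB} for hierarchical nets and \cite{RESET} for segmentations of time. Sleeping experts control the regret on each region individually, which is impossible with bandit feedback \cite{DGS}. The closest bandit result that we know of is that of Zhang \cite{Zhang}, who obtains regret $\tilde{\bo}(\sqrt{KST})$ against action sequences with $S$ constant pieces, without knowing $S$. That bound is global, and its pieces arrive one after another. Our regions may be interleaved arbitrarily in time, and our lower bound exploits this interleaving.

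\alg\ places a simple bandit learner at each node of a tree, and hands trials down to the children of a node only after this learner has been beaten by enough to pay for them. The difficulty is to beat it cheaply when its mistakes are hidden in small nested clusters. We do so by letting each successful test of an alternative action pay for further tests nearby, at every scale. The successful tests then spread like an epidemic. Crossing the scales in $D$ stages costs a power of $T^{1/D}$ in tests and a power of $2^D$ in delay, and these balance at $D=\sqrt{\log T}$.

Our tree is built by the insertion rule of \cite{HNN}, which is related to that of \cite{Sliv}. Paying for exploration with negative regret is an idea of Qian and Wei \cite{QW}. From \cite{Zhang} we take the idea of testing a main learner on dyadic intervals, in separate rounds, until enough improvement has been seen. Our intervals are those of \cite{DGS}. Linking two points with probability inverse to the size of a common group is due to Kleinberg \cite{Kle}, and Lemma \ref{hubs} adapts the binary hierarchies of Biskup \cite{Bis} to arbitrary geometry and timing. The scale $2^{\sqrt{\log T}}$ also arises in marginal long-range dispersal \cite{HF}.

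\section{The Issue with a Single Learning Rate}\label{issue}

Suppose that the contexts $x_t$ lie in the \emph{grid} $\{1/T,2/T,\dots,1\}$. A \emph{step policy} partitions the grid into intervals and assigns an action to each. We write $T_i$ for the number of trials whose context is in the $i$-th interval. A learner that is told the intervals can run a bandit algorithm on each, for a regret of $\tilde{\bo}(\sum_i\sqrt{KT_i})$. This is optimal up to logarithmic factors when every $T_i\geq K$ \cite{Auer}.

Now let $K=2$ and let each grid point appear once, in an arbitrary order. Take a policy that alternates over $T^{1/3}$ adjacent short intervals, each of $T^{1/3}$ points, and is constant on either side of them. The location of the short intervals is unknown. We have:
\[
\sum_i\sqrt{T_i}\leq T^{1/3}T^{1/6}+2\sqrt{T}=3\sqrt{T}
\]
With one optimally tuned learning rate we instead get a bound of order $\sqrt{ST}+|\mc M|$, where $\mc M$ is a set of held-out trials and $S$ is the number of constant pieces that remain. Either $\mc M$ contains a constant fraction of the short intervals or $S$ is of order $T^{1/3}$. In both cases the bound is at least of order $T^{2/3}$. The regret of \alg\ on this example is $T^{1/2+o(1)}$.

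\section{Problem Description}

We use the game of \cite{HNN}, played between \emph{Nature} and \emph{Learner} with $2\leq K\leq T$. Before play, Nature fixes a symmetric matrix $\boldsymbol\Delta\in[0,1]^{T\times T}$ that has zero diagonal and satisfies the triangle inequality. The entry $\Delta_{s,t}$ is the distance between the contexts of trials $s$ and $t$, and may be zero. Nature also draws all the losses $\ell_{t,a}\in[0,1]$ from distributions of its choice. Learner knows only $T$ and $K$. Trial $t$ has three steps:
\begin{enumerate}
\item Learner is given access to $\Delta_{s,t}$ for all $s\in[t]$.
\item Learner selects $a_t\in[K]$.
\item Learner incurs and observes $\ell_{t,a_t}$.
\end{enumerate}
The \emph{regret} against a \emph{policy} $\boldsymbol y\in[K]^T$ is $\sum_t(\ell_{t,a_t}-\ell_{t,y_t})$.

\section{The Algorithm}

\alg\ takes an approximation factor $c\geq1$ and a number of levels $L\in\mathbb N$. It resolves distances down to about $2^{-L}$. We define:
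\[
b:=\lceil\log_2(T+1)\rceil\quad;\quad h:=Lb\quad;\quad C:=(h+1)b\quad;\quad D:=\lceil\sqrt b\,\rceil\quad;\quad Q:=2^{D+9}Cb^2
\]
We use the bandit algorithm \ix\ \cite{Neu} as a subroutine.

\subsection{Addresses}

We grow a tree with levels $0,\dots,L$, in which each node has a trial as its \emph{centre}. Trial $1$ creates a path through all the levels, with every centre equal to $1$. On trial $t>1$ we do the following:
\begin{enumerate}
\item On each level find a node whose centre is a $c$-nearest neighbour of $t$. That is, its distance from $t$ is at most $c$ times the least such distance on that level.
\item Of these nodes take the one of greatest level $d$ whose centre is within $2^{-d}$ of $t$.
\item Below it attach a path of new nodes, on levels $d+1,\dots,L$, all with centre $t$.
\end{enumerate}
This gives $t$ a node on level $L$. We say that $t$ \emph{belongs} to this node and its ancestors. Number the children of each node in order of creation, using $b$ bits. The \emph{address} of $t$ is the string in $\{0,1\}^h$ formed by the numbers along its path.

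\subsection{Managers}

A \emph{manager} with \emph{horizon} $n$ plays at most $n$ trials and may \emph{retire} early. It has a copy of \ix\ with horizon $n$, called its \emph{base}.

For each binary string $v$ with $|v|\leq h$, number the manager's trials whose address begins with $v$ as $1,2,\dots$. For $0\leq j<b$ and $i\geq1$, the \emph{block} $(v,j,i)$ consists of those with number in $[i2^j,(i+1)2^j)$. Empty blocks are ignored. The block has \emph{lane} $v$ and \emph{channel} $(|v|,j)$. Its \emph{key} is $v$ followed by the $b$-bit expansion of $i$, most significant bit first. There are $C$ channels, and the blocks of a channel are disjoint. When discussing a channel we write $m:=2^j$.

Given a block $J$ and a prefix $u$ of its key, consider the blocks of its channel whose keys begin with $u$. At the moment that $J$ starts, let $\nu(u,J)$ be the number of them that have started (including $J$) and let $\omega(u,J)$ be the number that have \emph{succeeded}, as defined below. On each of its trials $t$ the manager does the following:
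\begin{enumerate}
\item The base proposes an action $\beta_t$.
\item Each block $J$ that starts on this trial is \emph{probed} with probability:
\[
1-\big(1-\min(1,Q\sqrt{m/n})\big)\prod_u\big(1-\min(1,Q^5/\nu(u,J))\big)^{\omega(u,J)}
\]
where $u$ ranges over the prefixes of its key. Its \emph{probe} is a new copy of \ix, with horizon $m$ and $K+1$ options: the $K$ actions and ``follow the base''. The probe has a \emph{score}, initially $0$.
\item If $t$ lies in a probed block that has not yet succeeded then the probe proposes an action for that block's channel. Every other channel proposes $\beta_t$.
\item Draw $\chi_t$ uniformly from the base and the $C$ channels. Play its proposal $a_t$.
\item Each copy of \ix\ that made a proposal is given the loss $\ell_{t,a_t}$ if it was drawn, and $0$ otherwise.
\item Each probe that made a proposal adds $(C+1)\ell_{t,a_t}$ to its score if the base was drawn, and subtracts this amount if its own channel was drawn. Its block succeeds when the score reaches $Q^8\sqrt{Km}$.
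\item The manager retires if some channel has at least $\sqrt{n/m}$ successful blocks.
\end{enumerate}

\subsection{Passing Trials Down}

Every trial first \emph{arrives} at the empty string. The arrivals at a string $v$ are split into consecutive epochs of lengths $1,2,4,\dots$, and each epoch has a new manager whose horizon is that length. A trial is played by the manager of its epoch, unless that manager has retired. In that case the trial arrives at the prefix of its address of length $|v|+1$. When $|v|=h$ we use, in place of a manager, a plain copy of \ix\ that never retires.

\section{Performance}

Take any policy $\boldsymbol y$ and any \emph{margin} $\mc M\subsetneq[T]$. Let $\gamma_t$ be the least radius for which the closed ball around $t$ contains trials $s,s'\notin\mc M$ with $y_s\neq y_{s'}$. If there are no such trials let $\gamma_t:=1$. Note that $|\gamma_s-\gamma_t|\leq\Delta_{s,t}$. We define:
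\[
\theta_t:=\min_{s\notin\mc M}\Delta_{s,t}\quad;\quad
\mc Y_t:=\{y_s\mid s\notin\mc M\,\wedge\,\Delta_{s,t}\leq3\theta_t\}\quad;\quad
\mu_t:=\max_{a\in\mc Y_t}\E[\ell_{t,a}]
\]
so that $\mu_t=\E[\ell_{t,y_t}]$ whenever $t\notin\mc M$ and $\gamma_t>0$. A \emph{region} is any set $\mc R\subseteq[T]$. We define $\Psi(\mc R)$ as the greatest size of a set $\mc S\subseteq[T]$ such that:
\begin{itemize}
\item Every $s\in\mc S$ is within $\gamma_s/2$ of some trial in $\mc R$.
\item All distinct $s,t\in\mc S$ have $\Delta_{s,t}>\min(\gamma_s,\gamma_t)/(10c)$.
\end{itemize}

\begin{theorem}\label{upper}
Let $\Pi:=2Q^{12}\sqrt L\in L^{13}\,2^{\bo(\sqrt{\log T})}$. For every policy and margin with $\min_t\gamma_t>2^{2-L}$, and every partition of $[T]$ into regions $\mc R_1,\mc R_2,\dots$, \alg\ satisfies:
\[
\sum_{t\in[T]}\E[\ell_{t,a_t}]\leq\sum_{t\in[T]}\mu_t+\Pi\sum_i\sqrt{K\,\Psi(\mc R_i)\,|\mc R_i|}
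\]
When $c>1$ is constant and $\boldsymbol\Delta$ has bounded doubling dimension, the time per trial is in $\bo(L^2\log^4T)$.
\end{theorem}

The algorithm does not know the policy, the margin or the partition. For large $T$, the choice $L:=b^2$ covers every case in which $1/\min_t\gamma_t$ is polynomial in $T$, and gives $\Pi\in2^{\bo(\sqrt{\log T})}$.

Our $\mu_t$ and $\Psi([T])$ are at most the corresponding quantities in \cite{HNN}, with the constant $\phi$ of that paper set to $1/2$. So the partition with one region already matches optimally tuned \hnn\ up to the factor $\Pi$. When all regions are alike, tuned \hnn\ has the smaller overhead. The next theorem shows that our overhead cannot be avoided.

\begin{theorem}\label{lower}
Let $K=2$ and let $T$ be sufficiently large. There is a sequence of contexts in the grid such that, for every algorithm, there is a fixed loss sequence and a step policy against which the expected regret is at least:
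\[
2^{\sqrt{\log_2T}/6}\,\sum_i\sqrt{T_i}
\]
\end{theorem}

The constants in the two exponents do not match. We have chosen $Q$ to keep the proofs short, and make no claim that the algorithm is practical.

\section{When in Euclidean Space}

In euclidean space the partition can be removed from the bound. Define:
\[
n_t:=|\{s\in[T]\mid\Delta_{s,t}\leq\gamma_t/2\}|
\]
Roughly, this is the number of neighbours that trial $t$ can learn from without approaching the decision boundary.

\begin{theorem}\label{euclid}
Suppose that the contexts lie in a euclidean space of constant dimension and that $c$ is constant. For every policy and margin with $\min_t\gamma_t>2^{2-L}$, \alg\ satisfies:
\[
\sum_{t\in[T]}\E[\ell_{t,a_t}]\leq\sum_{t\in[T]}\mu_t+\bo\Big(\Pi\sum_{t\in[T]}\sqrt{K/n_t}\Big)
\]
If the contexts lie in the grid and $L=b+2$ then the expected regret against every step policy is in:
\[
\bo\Big(\Pi\sqrt{\log T}\sum_i\sqrt{KT_i}\Big)\subseteq2^{\bo(\sqrt{\log T})}\sum_i\sqrt{KT_i}
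\]
\end{theorem}

Together with Theorem \ref{lower}, this shows that for two actions the best possible factor in front of $\sum_i\sqrt{T_i}$ is $2^{\Theta(\sqrt{\log T})}$. We derive Theorem \ref{euclid} from the inequality in Theorem \ref{upper} alone, so no algorithm satisfies that inequality with $\Pi\in2^{o(\sqrt{\log T})}$. With full information, one sleeping expert for each interval and action gives a factor of $\bo(\sqrt{\log T})$ \cite{LS}.

It is necessary that the losses are fixed in advance. With $x_t=t/T$, Theorem \ref{euclid} gives nearly optimal static and switching regret at once, which an adaptive adversary can prevent \cite{MZ,QW}.

\section{Proof of Theorem \ref{upper}}

We condition on the losses. We may assume that $h\leq T$, since otherwise $\Pi>T$. Let $\xi:=20b^2$. We will use the inequalities $8(C+1)\xi\leq Q$ and $h+b+1\leq C<4^b$.

Theorem 1 of \cite{Neu} states that \ix, with $K'$ options and horizon $m$, has regret at most $2\sqrt{2K'm\ln K'}+(\sqrt{2K'm/\ln K'}+1)\ln(2/\delta)$ with probability at least $1-\delta$. For $K'\in\{K,K+1\}$ the regret is hence at most $7\xi\sqrt{Km}$, except with probability $2e^{-\xi}$. By padding with zero losses, the same holds on any fixed initial segment of its trials.

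\begin{definition}
A \emph{pruning} is a prefix-free set $\mc P$ of strings of length at most $h$, containing a prefix of every address, together with an action for each string. We write $\hat y_t$ for the action that it gives to trial $t$. For $\mc S\subseteq[T]$ let $\mc S_v$ be the set of trials in $\mc S$ whose address begins with $v$, and let $\|\mc S\|_{\mc P}:=\sum_{v\in\mc P}\sqrt{|\mc S_v|}$.
\end{definition}

Up to and including Lemma \ref{manager} we study a single manager, with horizon $n\leq T$, on a fixed sequence of at most $n$ trials. For the analysis we let it continue after retiring, and we generate its randomness as follows.

\begin{definition}
Run a probe on the whole of every block $J$, whether or not $J$ is probed, and let $\alpha_{J,t}$ be its proposals. When its channel is drawn it uses the loss of its own proposal. The \emph{background} consists of the draws $\chi_t$ and the randomness of all the copies of \ix. It determines every $\beta_t$, every $\alpha_{J,t}$ and every score. Independently, toss the following independent coins:
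\begin{itemize}
\item For each block, a \emph{free coin} of bias $\min(1,Q\sqrt{m/n})$.
\item For each ordered pair of distinct blocks $I,J$ of one channel, and each common prefix $u$ of their keys, a coin $(I,J,u)$ of bias $\min(1,Q^5/\nu(u,J))$.
\end{itemize}
The block $J$ is probed if and only if its free coin shows heads, or some coin $(I,J,u)$ shows heads and $I$ succeeded before $J$ started.
\end{definition}

The coins $(\cdot,J,\cdot)$ are consulted only when $J$ starts, so this gives the probability in step 2.

\begin{lemma}\label{conc}
Except with probability $2^{3b^2}e^{-\xi}$, all of the following hold.
\begin{enumerate}
\item[(a)] On every initial segment of the trials, $\sum_t(\ell_{t,\beta_t}-\ell_{t,a})\leq Q\sqrt{Kn}$ for all $a\in[K]$.
\item[(b)] On every initial segment of every block $J$, the \emph{gain} $G:=\sum_t(\ell_{t,\beta_t}-\ell_{t,\alpha_{J,t}})$ is within $Q\sqrt{Km}$ of the score, and:
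\[
G\geq\max\Big(0,\ \max_a\sum_t(\ell_{t,\beta_t}-\ell_{t,a})\Big)-Q\sqrt{Km}
\]
\item[(c)] On every initial segment of the trials, the manager's total loss exceeds the average total loss of the $C+1$ sequences of proposals by at most $Q\sqrt{Kn}$.
\item[(d)] In each channel at most $2Q\sqrt{n/m}$ free coins show heads. For each block $I$, at most $Q^6$ coins $(I,\cdot,\cdot)$ show heads.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a probe in channel $\chi$. Given all the draws and the base's proposals, it faces a fixed loss sequence, namely the true losses multiplied by $\indi{\chi_t=\chi}$. Its regret on this sequence is at most $7\xi\sqrt{Km}$, except with probability $2e^{-\xi}$. Proposals are made before $\chi_t$ is drawn. So by Azuma's inequality its true regret against a given option exceeds $C+1$ times its regret on this sequence by at most $(C+1)\sqrt{2m\xi}$, except with probability $e^{-\xi}$. Since $8(C+1)\xi\leq Q$ we obtain the inequality in (b). The same argument gives (a).

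The score minus the gain is a martingale with increments bounded by $2(C+1)$, and the difference in (c) is a martingale with increments bounded by $1$. Azuma's inequality gives the rest of (b), and (c).

A lane with $n'$ trials has $\lfloor n'/m\rfloor$ blocks in a channel, so a channel has at most $n/m$ blocks. Its expected number of free heads is hence at most $Q\sqrt{n/m}$. A key has at most $C$ prefixes $u$, and for each of them the values $\nu(u,J)$ are distinct elements of $[T]$. So the expected number of heads among the coins $(I,\cdot,\cdot)$ is at most $Q^5Cb\leq Q^6/2$. By Chernoff's bound each statement in (d) fails with probability at most $e^{-Q/3}\leq e^{-\xi}$.

There are at most $(C+1)T$ segments in (a) and (b). The total failure probability is at most $(C+1)T(K+7)e^{-\xi}\leq2^{3b^2}e^{-\xi}$.
\end{proof}

\begin{lemma}\label{profit}
Suppose that (b), (c) and (d) hold, and let $\mc S$ be the set of trials that the manager plays up to its retirement (or all of them if it never retires). Then:
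\[
\sum_{t\in\mc S}(\ell_{t,a_t}-\ell_{t,\beta_t})\leq\big(3Q^2-Q^6\indi{\text{it retires}}\big)\sqrt{Kn}
\]
\end{lemma}

\begin{proof}
Take a channel with $\omega$ successes during $\mc S$. By (d) it has probed at most $2Q\sqrt{n/m}+\omega Q^6$ blocks. By (b) each probe gains at least $-Q\sqrt{Km}$ while it is in use, and a successful one gains at least $(Q^8-Q)\sqrt{Km}$. So the channel's proposals gain, over those of the base, at least:
\[
\omega(Q^8-Q-Q^7)\sqrt{Km}-2Q^2\sqrt{Kn}\geq\omega Q^7\sqrt{Km}-2Q^2\sqrt{Kn}
\]
If the manager retires then some channel has $\omega\geq\sqrt{n/m}$. Averaging over the $C+1\leq Q$ sequences of proposals and applying (c) gives the result.
\end{proof}

We next show that the manager retires before its base falls far behind any pruning.

\begin{definition}
The base \emph{lags} on an initial segment $\mc S$ of the trials if some pruning $\mc P$ has:
\[
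\sum_{t\in\mc S}(\ell_{t,\beta_t}-\ell_{t,\hat y_t})\geq Q^{11}\sqrt K\,(\sqrt n+\|\mc S\|_{\mc P})
\]
\end{definition}

Lagging and property (b) depend only on the background. Up to and including Lemma \ref{retire}, fix a background for which (b) holds and the base lags on some segment. Let $\mc S$ be the shortest such segment, let $\mc P$ be the pruning, and let $W:=\sqrt n+\|\mc S\|_{\mc P}$. Discard all trials after $\mc S$, shortening blocks accordingly. Only the coins remain random.

\begin{lemma}\label{rich}
There is a channel, and a non-empty set $\mc G$ of its blocks, with the following properties. Let $\lambda$ be the number of lanes occurring in $\mc G$, and let $N_u$ be the number of blocks of the channel whose key begins with $u$.
\begin{itemize}
\item Every probed block in $\mc G$ succeeds by its last trial.
\item Both $\lambda$ and $\sqrt{n/m}$ are at most $|\mc G|/Q^2$.
\item The sum of $\sqrt{N_u}$, over all strings $u$ that are a prefix of some key in $\mc G$, is at most $2C|\mc G|$.
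\end{itemize}
\end{lemma}

\begin{proof}
Consider the blocks $(v,j,i)$ with $v\in\mc P$. Call such a block \emph{good} if the sum of $\ell_{t,\beta_t}-\ell_{t,\hat y_t}$ over it is at least $2Q^8\sqrt{K2^j}$. If $i\geq2$ its \emph{parent} is $(v,j+1,\lfloor i/2\rfloor)$. Call it \emph{rich} if it is good and either $i=1$ or its parent is rich. Let $s_{d,j}$ be the number of rich blocks in channel $(d,j)$. Choose the channel that maximises $s_{d,j}2^{j/2}$, let $M$ be this maximum, and let $\mc G$ be the set of rich blocks of that channel. Since $\hat y_t$ is constant on each of them, the first property follows from (b).

The blocks with $i=1$ partition $\mc S$, and no block with $j=0$ is good. So $\mc S$ is partitioned by the blocks that are not good and have either $i=1$ or a rich parent. The values $2^{j/2}$ sum to at most $4W$ over those of the first kind, and to at most $2CM$ over those of the second. Hence:
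\[
Q^{11}W\leq2Q^8(4W+2CM)
\]
This gives $M\geq Q^2W$. Since $M=|\mc G|\sqrt m$ we have $W/\sqrt m\leq|\mc G|/Q^2$. Every lane $v$ occurring in $\mc G$ has $|\mc S_v|\geq m$, so $\lambda\leq W/\sqrt m$. Also $\sqrt{n/m}\leq W/\sqrt m$. This proves the second property.

For the third, there are at most $C$ possible lengths of $u$, so it suffices to bound the contribution of each length by $W/\sqrt m+|\mc G|$.

If $|u|\leq d$ then $u$ is a prefix of an element of $\mc P$, and $\sqrt{N_u}\leq\sqrt{|\mc S_u|/m}\leq\|\mc S_u\|_{\mc P}/\sqrt m$. These terms sum to at most $W/\sqrt m$.

Otherwise $|u|=d+b-l$ for some $0\leq l<b$, and $u$ is a lane $v$ followed by the expansion of $i':=\lfloor i/2^l\rfloor$ for some $(v,j,i)\in\mc G$. There is at most one term with $i'=0$ for each lane, and it has $N_u\leq|\mc S_v|/m$, so these terms sum to at most $W/\sqrt m$. If $i'\geq1$ then $(v,j+l,i')$ is rich and $N_u\leq2^l$. By the choice of channel these terms sum to at most $s_{d,j+l}2^{l/2}\leq M/\sqrt m=|\mc G|$.
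\end{proof}

\begin{definition}
For $I,J\in\mc G$ draw an edge from $I$ to $J$ if $I$ ends before $J$ starts and some coin $(I,J,\cdot)$ shows heads. Let $\delta_k:=(3T)^ke^{-\xi}$. Given $\mc A\subseteq\mc G$, a block $J\in\mc A$ is a \emph{$k$-sink} of $\mc A$ if, with probability at least $1-\delta_k$, at least $Q^k$ blocks (counting $J$) have a path to $J$ inside $\mc A$. A \emph{$k$-source} is defined in the same way, using paths from $J$.
\end{definition}

Being a sink or a source is not a random property, and it is preserved when $\mc A$ is enlarged.

\begin{definition}
The \emph{$k$-cluster} of a block in $\mc G$ is the shortest prefix $u$ of its key with $N_u\leq Q^{2k+2}$. We identify it with the set of blocks in $\mc G$ whose key begins with $u$, and write $\lambda(u)$ for the number of their lanes. The $k$-clusters form a partition $\mc C_k$ of $\mc G$, which is refined by $\mc C_{k-1}$. Define $\Gamma_0(u):=0$ and, for $k\geq1$ and $u\in\mc C_k$:
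\[
\Gamma_k(u):=\lambda(u)+2\Big(Q^k+\sum_{u'\in\mc C_{k-1}:\,u'\subseteq u}\Gamma_{k-1}(u')\Big)
\]
\end{definition}

\begin{lemma}\label{hubs}
Given $u\in\mc C_k$ and $\mc A\subseteq u$, all but at most $\Gamma_k(u)$ blocks in $\mc A$ are $k$-sinks of $\mc A$. The same holds for $k$-sources.
\end{lemma}

\begin{proof}
We prove both statements by induction on $k$. The case $k=0$ is trivial. For $k\geq1$ we treat sinks, as the argument for sources is the same with time reversed.

Write $\Gamma_k(u)=\lambda(u)+2p$. Let $\mc B$ be the set of blocks in $\mc A$ that are not $k$-sinks of $\mc A$, and suppose that $|\mc B|>\lambda(u)+2p$. Let $\mc B_1$ consist of the $p$ blocks in $\mc B$ that end first, and let $\mc B_2$ consist of those that start after all of $\mc B_1$ has ended. At most one block of each lane straddles that moment, so $|\mc B_2|\geq p$.

Apply the inductive hypothesis to the intersections of $\mc B_1$ and $\mc B_2$ with each $(k-1)$-cluster. By the definition of $p$ we can choose $Q^k$ blocks that are $(k-1)$-sources of $\mc B_1$, and a block $J$ that is a $(k-1)$-sink of $\mc B_2$.

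Now reveal the edges inside $\mc B_1$ and inside $\mc B_2$. Except with probability $(Q^k+1)\delta_{k-1}$, each chosen source reaches at least $Q^{k-1}$ blocks of $\mc B_1$, and at least $Q^{k-1}$ blocks of $\mc B_2$ reach $J$. Each source then has at least $Q^{2k-2}$ possible edges, from $\mc B_1$ to $\mc B_2$, that would join it to $J$. These edges are independent of each other and of what has been revealed. Since $\nu(u,\cdot)\leq N_u\leq Q^{2k+2}$, each is present with probability at least $\min(1,Q/Q^{2k-2})$. So a given source fails to reach $J$ with probability at most $e^{-Q}\leq\delta_{k-1}$.

As $Q^k\leq|\mc B|\leq T$, all $Q^k$ sources reach $J$ except with probability $(2T+1)\delta_{k-1}\leq\delta_k$. Hence $J$ is a $k$-sink of $\mc A$, which contradicts $J\in\mc B$.
\end{proof}

\begin{lemma}\label{retire}
Except with probability $2^{3b^2}e^{-\xi}$, the manager retires by the end of $\mc S$.
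\end{lemma}

\begin{proof}
Let $\kappa\geq0$ be the least integer with $Q^\kappa\geq\sqrt{n/m}$. Since $Q^D\geq2^{D^2}>T$ we have $\kappa\leq D$. The channel has at most $n/m$ blocks, so $\mc G$ is a single $\kappa$-cluster. By Lemma \ref{rich} we have $Q^\kappa\leq Q\sqrt{n/m}\leq|\mc G|/Q$.

Take $k\in[\kappa]$. If a $k$-cluster is not the empty string then deleting its last bit gives a prefix $u$ with $\sqrt{N_u}>Q^{k+1}$, and each such $u$ arises at most twice. So by Lemma \ref{rich}:
\[
Q^k|\mc C_k|\leq Q^k+4C|\mc G|/Q\leq5C|\mc G|/Q
\]
Each cluster lies in one lane or is a union of whole lanes of $\mc G$, so $\sum_{u\in\mc C_k}\lambda(u)\leq\lambda+|\mc C_k|$. Writing $\Gamma_k:=\sum_{u\in\mc C_k}\Gamma_k(u)$ we obtain:
\[
\Gamma_k\leq2\Gamma_{k-1}+3Q^k|\mc C_k|+\lambda\leq2\Gamma_{k-1}+16C|\mc G|/Q
\]
Hence $\Gamma_\kappa\leq2^{D+4}C|\mc G|/Q\leq|\mc G|/2$. By Lemma \ref{hubs}, the set $\mc G$ has at least $|\mc G|/2\geq\sqrt{n/m}$ blocks that are $\kappa$-sinks.

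Except with probability $\delta_\kappa+e^{-Q}$, a given sink is reached from at least $\sqrt{n/m}$ blocks and one of their free coins shows heads. That block is probed and so succeeds. Then so does each later block on the path, including the sink. So all the sinks succeed, and the manager retires, except with probability $T(\delta_D+e^{-Q})\leq2^{3b^2}e^{-\xi}$.
\end{proof}

\begin{lemma}\label{manager}
Let $\mc S$ be as in Lemma \ref{profit}. Except with probability $2^{-3b}$, for all actions $a$ and all prunings $\mc P$:
\begin{align}
\sum_{t\in\mc S}(\ell_{t,a_t}-\ell_{t,a})&\leq\big(Q^3-Q^6\indi{\text{it retires}}\big)\sqrt{Kn}\label{const}\\
\sum_{t\in\mc S}(\ell_{t,a_t}-\ell_{t,\hat y_t})&\leq2Q^{11}\sqrt K\,(\sqrt n+\|\mc S\|_{\mc P})\label{prune}
\end{align}
\end{lemma}

\begin{proof}
The failure probabilities in Lemmas \ref{conc} and \ref{retire} sum to at most $2^{-3b}$. Inequality \eqref{const} follows from (a) and Lemma \ref{profit}. By Lemma \ref{retire} the base does not lag on $\mc S$ with its last trial removed. That trial adds at most $1$, so Lemma \ref{profit} gives \eqref{prune}.
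\end{proof}

We now return to the whole algorithm. The next lemma holds for any sequence of addresses, and hence for any hierarchical partition of the trials.

\begin{lemma}\label{tree}
With probability at least $1-1/T$, the regret of \alg\ against every pruning $\mc P$ is at most $Q^{12}\sqrt K\,\|[T]\|_{\mc P}$.
\end{lemma}

\begin{proof}
The arrivals at strings of a given length are determined by the managers at shorter strings. Conditioned on these, each of the at most $T$ managers at this length faces a fixed sequence. So, except with probability $(h+1)T2^{-3b}\leq1/T$, every manager satisfies \eqref{const} and \eqref{prune}, and every plain copy of \ix\ satisfies \eqref{const}.

We claim that if $N$ trials arrive at a string $v$ then the regret on them, against any fixed action, is at most $4Q^3\sqrt{KN}$. We use downward induction on $|v|$. The horizons at $v$ are distinct powers of two, each at most $N$, so their square roots sum to at most $4\sqrt N$. Let $\sigma$ be the part of this sum that comes from retired managers. Each child of $v$ receives at most $\sigma^2$ trials. By \eqref{const} and the inductive hypothesis the regret is at most:
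\[
4Q^3\sqrt{KN}-Q^6\sigma\sqrt K+8Q^3\sigma\sqrt K\leq4Q^3\sqrt{KN}
\]
This proves the claim. So the trials that arrive at elements of $\mc P$ contribute at most $4Q^3\sqrt K\,\|[T]\|_{\mc P}$.

Every other trial is played at a proper prefix $u$ of an element of $\mc P$. There are at most $b$ managers at $u$, and each has $\sqrt n\leq\sqrt{|[T]_u|}\leq\|[T]_u\|_{\mc P}$. By \eqref{prune} they contribute at most $4bQ^{11}\sqrt K\,\|[T]_u\|_{\mc P}$. For each of the $h$ possible lengths of $u$, the values $\|[T]_u\|_{\mc P}$ sum to at most $\|[T]\|_{\mc P}$. The result follows since $4bhQ^{11}+4Q^3\leq Q^{12}$.
\end{proof}

It remains to turn the policy and margin into a pruning. The insertion rule gives three facts, as in \cite{HNN}. Distinct centres on level $d$ are more than $2^{-d}/c$ apart. A centre on level $d$ is within $2^{1-d}$ of its parent's centre. By summing a geometric series, a trial that belongs to a node on level $d$ is within $2^{1-d}$ of its centre.

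\begin{definition}\label{cells}
A node on level $d$ with centre $p$ is \emph{pure} if $\gamma_p>2^{2-d}$. A \emph{cell} is a pure node with no pure proper ancestor. Its action is $y_q$, where $q$ is a trial outside $\mc M$ that is nearest to $p$.
\end{definition}

The root is not pure and every node on level $L$ is pure. So the cells, viewed as prefixes of addresses, form a pruning $\mc P$. It does not depend on the losses.

\begin{lemma}\label{geom}
If trial $t$ belongs to a cell on level $d$ with centre $p$ then $\gamma_p\leq10\cdot2^{-d}$, $\Delta_{p,t}\leq\gamma_p/2$ and $\hat y_t\in\mc Y_t$.
\end{lemma}

\begin{proof}
The parent is not pure, so $\gamma_p\leq2^{3-d}+2^{1-d}$. We also have $\Delta_{p,t}\leq2^{1-d}<\gamma_p/2$. Choose $s\notin\mc M$ with $\Delta_{s,t}=\theta_t$, so that $\Delta_{q,p}\leq\Delta_{s,p}\leq\theta_t+2^{1-d}$. If $\theta_t\leq2^{1-d}$ then both $q$ and $s$ are closer than $\gamma_p$ to $p$, and so $y_q=y_s\in\mc Y_t$. Otherwise $\Delta_{q,t}\leq\theta_t+2^{2-d}\leq3\theta_t$, and again $y_q\in\mc Y_t$.
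\end{proof}

By Lemma \ref{geom}, the centres of the cells on one level that meet a region $\mc R$ satisfy both conditions in the definition of $\Psi(\mc R)$. So at most $L\Psi(\mc R)$ cells meet $\mc R$, and the Cauchy--Schwarz inequality gives:
\[
\|[T]\|_{\mc P}\leq\sum_i\|\mc R_i\|_{\mc P}\leq\sum_i\sqrt{L\,\Psi(\mc R_i)\,|\mc R_i|}
\]
Lemma \ref{geom} also gives $\E[\ell_{t,\hat y_t}]\leq\mu_t$. The loss bound now follows from Lemma \ref{tree}, whose failure event adds at most $1$ to the expectation.

Finally, we bound the time per trial:
\begin{itemize}
\item With a navigating net \cite{KL} on each level, the searches and insertions take time $\bo(L^2)$.
\item The playing manager is found in time $\bo(h)$. It keeps the counts $\nu$ and $\omega$ in one trie for each channel, so updating them and performing step 2 takes time $\bo(C^2)$.
\item At most $C+1$ copies of \ix\ are used. Each takes time $\bo(\log K)$ when its weights are stored in a lazily built binary tree.
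\end{itemize}
Since $C\in\bo(L\log^2T)$ this gives the stated time.\hfill$\blacksquare$

\section{Proof of Theorem \ref{lower}}

We build a random binary sequence in which a clustered set of contexts keeps its values for the whole game, and yet no learner can profit from this. Fix $r\in\mathbb N$ and let $g:=16^{r+1}$.

\begin{definition}
A \emph{$k$-table} is a binary sequence of length $(2g^2)^k$. We view a $(k+1)$-table as a concatenation of $k$-tables, called \emph{parts}, indexed in lexicographic order by $\iota=(s,j,i)\in\{0,1\}\times[g]\times[g]$. The parts with $s=0$ form its \emph{first half}.
\end{definition}

\begin{definition}
A \emph{$0$-pattern} is a random bit that equals $1$ with probability $1/4$, and a \emph{$0$-noise} is empty. A \emph{$(k+1)$-pattern} is a tuple $Z=(J,Z_1,\dots,Z_g)$, where $J$ is uniform on $[g]$ and each $Z_i$ is a $k$-pattern. A \emph{$(k+1)$-noise} $\omega$ consists of a $k$-pattern $A_\iota$ and a $k$-noise $\omega_\iota$ for each $\iota$. All these components are independent.

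Let $F_0(Z,\omega):=Z$. Let $F_{k+1}(Z,\omega)$ be the table whose part $\iota=(s,j,i)$ is $F_k(Z_i,\omega_\iota)$ if $j=J$, and is $F_k(A_\iota,\omega_\iota)$ otherwise. A \emph{random $k$-table} is $F_k(Z,\omega)$ with $Z$ and $\omega$ independent.
\end{definition}

So group $J$ uses the same patterns in both halves, while the other groups use new ones.

\begin{definition}
The \emph{spine} of a random $0$-table is its only entry. The spine of a random $(k+1)$-table is the union of the spines of its parts with $j=J$. The spine of a random $k$-table hence has $V_k:=(2g)^k$ entries.
\end{definition}

\begin{definition}
A \emph{reader} goes through a table in order and chooses which entries to read, using the values read so far and independent randomness. We write $N(X)$ for the number of entries that it reads in table $X$. It \emph{separates} $X$ and $Y$ if, when run on $X$, it reads an entry where they differ.
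\end{definition}

Runs on different tables share the reader's randomness. They therefore agree until a differing entry is read, so separation is symmetric in $X$ and $Y$. We will often view a reader as a reader of a single part, treating the earlier parts as its own randomness. This is valid when they are independent of the patterns and noise in question.

\begin{lemma}\label{sep}
Let $X:=F_k(Z,\omega)$ and $X':=F_k(Z',\omega)$, where $Z$, $Z'$ and $\omega$ are independent. Any reader separates $X$ and $X'$ with probability at most $(8/g)^k\,\E[N(X)]$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Assume the result for $k$ and consider $k+1$. Let $Y$ be the table whose part $\iota$ is $F_k(A_\iota,\omega_\iota)$ for every $\iota$.

For $\iota=(s,j,i)$ let $\mc E_\iota$ be the event that the run on $Y$ reads an entry of part $\iota$ where $F_k(A_\iota,\omega_\iota)$ and $F_k(Z_i,\omega_\iota)$ differ. The other parts of $Y$ are independent of $(A_\iota,Z_i,\omega_\iota)$. So by the inductive hypothesis, the probability of $\mc E_\iota$ is at most $(8/g)^k$ times the expected number of reads in part $\iota$ of $Y$. The reader separates $X$ and $Y$ exactly when some $\mc E_\iota$ with $j=J$ occurs, and $J$ is independent of these events. So this has probability at most $\alpha\E[N(Y)]$, where $\alpha:=(8/g)^k/g$.

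Now stop the reader after $m:=1/(2\alpha)$ reads, noting that $m$ is an integer. Let $p$ be the probability that the stopped reader separates $X$ and $Y$. Applying the bound above to the stopped reader gives:
\[
p\leq\alpha\E[\min(N(Y),m)]\leq\alpha(\E[N(X)]+mp)
\]
so that $p\leq2\alpha\E[N(X)]$. By Markov's inequality, $N(X)>m$ also has probability at most $2\alpha\E[N(X)]$. Hence the original reader separates $X$ and $Y$ with probability at most $4\alpha\E[N(X)]$.

The same bound holds for $X'$ and $Y$, since $X'$ has the distribution of $X$. A reader that separates neither pair does not separate $X$ and $X'$. As $8\alpha=(8/g)^{k+1}$ the result follows.
\end{proof}

\begin{definition}
The \emph{excess} of a reader on a set of entries is the sum, over those it reads, of the value minus $1/4$. Let $\epsilon_k:=16^k/g$.
\end{definition}

\begin{lemma}\label{spine}
The expected excess of any reader on the spine of a random $k$-table $X$ is at most $\epsilon_k\E[N(X)]$.
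\end{lemma}

\begin{proof}
For $k=0$ the expected excess is $0$. Assume the result for $k$ and consider $k+1$. Let $N_{s,i}$ be the number of reads in part $(s,J,i)$, and let $W_{s,i}$ be the excess on the spine of that part.

Given $J$, the parts in the first half are independent random $k$-tables. So the inductive hypothesis gives $\E[W_{0,i}]\leq\epsilon_k\E[N_{0,i}]$. It also follows that the first half is independent of $J$, so:
\begin{equation}\label{hide}
\sum_i\E[N_{0,i}]\leq\E[N(X)]/g
\end{equation}

For the second half fix $i$ and let $m:=V_k/\epsilon_k$, which is an integer. Let $U$ be the contribution to $W_{1,i}$ of the first $m$ reads in part $(1,J,i)$, minus $\epsilon_k\min(N_{1,i},m)$. Then $-2V_k\leq U\leq V_k$ and:
\[
W_{1,i}\leq U+\epsilon_kN_{1,i}+V_k\indi{N_{1,i}>m}\leq U+2\epsilon_kN_{1,i}
\]
Form $\tilde X$ from $X$ by using the pattern $A_{(0,J,i)}$ in place of $Z_i$ in part $(0,J,i)$. Let $\tilde U$ be the value of $U$ for the run on $\tilde X$. Given $J$, the pattern and noise of part $(1,J,i)$ are independent of all the other parts of $\tilde X$. So the inductive hypothesis gives $\E[\tilde U]\leq0$.

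We have $U=\tilde U$ unless the reader separates $X$ and $\tilde X$. By Lemma \ref{sep}, applied to part $(0,J,i)$ given $J$, this has probability at most $(8/g)^k\E[N_{0,i}]$. Since $V_k(8/g)^k=16^k$ we obtain $\E[U]\leq3\cdot16^k\,\E[N_{0,i}]$. Summing over $i$ and using \eqref{hide} gives:
\[
\sum_i\E[W_{0,i}+W_{1,i}]\leq\Big(\frac{\epsilon_k+3\cdot16^k}{g}+2\epsilon_k\Big)\E[N(X)]\leq\epsilon_{k+1}\E[N(X)]\qedhere
\]
\end{proof}

\begin{lemma}\label{total}
The expected excess of any reader on the whole of a random $k$-table $X$ is at most $(\epsilon_0+\dots+\epsilon_k)\E[N(X)]$.
\end{lemma}

\begin{proof}
We use strong induction on $k$. Condition on the pattern $Z$. By unrolling the definition of $F_k$, the entries off the spine split into contiguous tables $F_l(A,\omega')$ with $l<k$, each with its own independent pattern and noise. By the inductive hypothesis their total expected excess is at most $(\epsilon_0+\dots+\epsilon_{k-1})\E[N(X)]$. Lemma \ref{spine} bounds the rest.
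\end{proof}

\begin{definition}
An entry of an $r$-table is indexed by a sequence of $r$ triples $(s,j,i)$. Its \emph{site} is this sequence with every $s$ deleted. We order the $g^{2r}$ sites lexicographically. Each site has $2^r$ entries.
\end{definition}

The spine consists of all the entries of $g^r$ sites. At each of these \emph{spine sites}, every entry equals the same bit of $Z$.

\begin{lemma}\label{weight}
The sites can be partitioned into intervals so that each spine site is an interval by itself, and the square roots of the numbers of entries in the intervals sum to at most $(2r+1)2^{r/2}g^r$.
\end{lemma}

\begin{proof}
The spine sites contribute $2^{r/2}g^r$. For each $k\in[r]$, there are $g^{r-k}$ $k$-patterns nested in $Z$. Each is responsible for $g^{2k}$ consecutive sites, of which those with $j<J$ form one interval and those with $j>J$ form another. These intervals partition the remaining sites. For each $k$ they contribute at most $2g^{r-k}\cdot2^{r/2}g^k$.
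\end{proof}

We now define the game. Let $r$ be the largest integer with $T':=(2g^2)^r=2^{r(8r+9)}\leq T$, so that $r=\sqrt{\log_2(T)/8}-\bo(1)$. Concatenate $q:=\lfloor T/T'\rfloor$ independent random $r$-tables, with one trial for each entry. Place the sites of each table, in order, on their own stretch of the grid, and let the context of a trial be its site. These contexts are not random. Action $1$ has loss $1/2$, and action $2$ has loss $1$ minus the entry. The fewer than $T'$ remaining trials share one further context and have zero losses.

On each table, any algorithm is a reader that reads an entry by playing action $2$. Each read saves the value of the entry minus $1/2$, relative to action $1$. Since $\epsilon_0+\dots+\epsilon_r<1/4$, Lemma \ref{total} shows that the algorithm's expected total saving is at most $0$.

Take the step policy that plays action $2$ exactly on the spine sites whose bit is $1$. Its expected saving is $q2^rg^r/8$. By Lemma \ref{weight}, and since $\sqrt{T'}=2^{r/2}g^r$, it always has $\sum_i\sqrt{T_i}\leq q(2r+2)2^{r/2}g^r$. So for some outcome of the tables, the expected regret against this policy is at least:
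\[
\frac{2^{r/2}}{16(r+1)}\sum_i\sqrt{T_i}
\]
Since $r/2=\sqrt{\log_2(T)/32}-\bo(1)$ and $\sqrt{32}<6$, the result follows for large $T$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{euclid}}

We apply Theorem \ref{upper} with one region $\mc R_v$ for each cell $v$ of Definition \ref{cells}, consisting of the trials that belong to it.

\begin{definition}
Trials $s$ and $t$ are \emph{close} if $\Delta_{s,t}\leq\max(\gamma_s,\gamma_t)/2$. Two cells, possibly equal, are \emph{adjacent} if a trial in one is close to a trial in the other. Let $m_v$ be the total number of trials in the cells adjacent to $v$.
\end{definition}

\begin{lemma}\label{bounded}
There is a constant $A$ such that every cell $v$ has $\Psi(\mc R_v)\leq A$ and is adjacent to at most $A$ cells.
\end{lemma}

\begin{proof}
Let $p$ be the centre of $v$. Close trials have values of $\gamma$ within a factor of $2$. So any trial $s$ that is joined to $p$ by at most three close pairs has $\gamma_s\in[\gamma_p/8,8\gamma_p]$ and $\Delta_{s,p}\in\bo(\gamma_p)$. By Lemma \ref{geom} this covers the trials counted by $\Psi(\mc R_v)$, as well as the centres of the adjacent cells.

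The former are $\Omega(\gamma_p)$ apart from each other. A cell on level $d$ has $\gamma\in\Theta(2^{-d})$ at its centre, so the latter lie on $\bo(1)$ levels and are $\Omega(\gamma_p)$ apart on each level. As the dimension is constant, comparing volumes bounds both counts by a constant.
\end{proof}

\begin{lemma}\label{cs}
We have $\sum_v\sqrt{|\mc R_v|}\leq A\sum_t1/\sqrt{n_t}$.
\end{lemma}

\begin{proof}
For $t\in\mc R_v$ we have $n_t\leq m_v$. By Lemma \ref{bounded} we have $\sum_v\sqrt{m_v}\leq A\sum_v\sqrt{|\mc R_v|}$. The Cauchy--Schwarz inequality then gives:
\[
\Big(\sum_v\sqrt{|\mc R_v|}\Big)^2\leq\Big(\sum_v\frac{|\mc R_v|}{\sqrt{m_v}}\Big)\Big(\sum_v\sqrt{m_v}\Big)\leq A\Big(\sum_t\frac1{\sqrt{n_t}}\Big)\Big(\sum_v\sqrt{|\mc R_v|}\Big)\qedhere
\]
\end{proof}

Substituting Lemmas \ref{bounded} and \ref{cs} into Theorem \ref{upper} gives the first bound.

For a step policy take $\mc M:=\emptyset$. Let $e_t$ be $1/T$ plus the distance from $x_t$ to the nearer end of its interval. Then $\gamma_t\geq e_t\geq1/T>2^{2-L}$. Split the trials of each interval into $\bo(\log T)$ groups, according to the nearer end and the value of $\lfloor\log_{3/2}(Te_t)\rfloor$. Trials $s$ and $t$ in the same group have $\Delta_{s,t}=|e_s-e_t|\leq e_t/2$, so $n_t$ is at least the size of the group of $t$. A group of size $N$ therefore contributes at most $\sqrt N$ to $\sum_t1/\sqrt{n_t}$, and so the $i$-th interval contributes $\bo(\sqrt{T_i\log T})$. This gives the second bound.\hfill$\blacksquare$

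\end{document}
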